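\documentclass[journal, onecolumn, draftclsnofoot]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A Short Proof of Optimal Tracking\\in Prediction with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of combining $M$ experts so as to compete with every time-varying mixture of them. Gokcesu and Kozat showed that a single online algorithm, with logarithmic complexity and no prior information, has dynamic regret at most $75.17\sqrt{\lfloor 1+P_T\rfloor\log M}\,L_T$. Here, $P_T$ is the path length of the competitor and $L_T$ is the $\ell^2$-norm of the half-ranges of the possibly unbounded losses. We give a short, self-contained proof of this result, with the constant $16.4$, by means of a simpler algorithm. The algorithm is a chain of copies of one regret matching rule. Each copy keeps its regret vector inside a ball and treats the next copy as one more expert. There are no learning rates, restarts or separate mixing algorithms. The proof consists of a second derivative estimate, a summation by parts and a geometric series.
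\end{abstract}

\section{Introduction}\label{section:introduction}
The subject of this paper is prediction with expert advice \cite{vovk,book}, a basic model of sequential decision making in learning theory, signal processing and game theory. In each round, a predictor distributes its trust over a set of experts, and an adversarial environment then reveals their losses. When the environment changes over time, the best fixed expert is a weak benchmark. The predictor is then judged by its dynamic regret, i.e., its excess loss over a competitor whose distribution also changes over time.

Gokcesu and Kozat \cite[Theorem VII.2]{gk} proved that one algorithm attains the min-max optimal order of dynamic regret against all competitors at once. Their algorithm, UTEW, knows neither the horizon, nor the ranges of the losses, nor the amount by which the competitor moves. The proof has several stages. Exponential weighting with adaptive learning rates is analyzed through relative entropy. The weights are then truncated, and the competitor is mapped into the truncated simplex, with a parameter tuned through the Lambert W function. The learning rates are reset on a doubling schedule. Finally, the resulting runs are merged by a second family of two-expert mixers.

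We know of no other proof of the full statement, although related guarantees have been obtained in two ways. The first is to tune a tracking algorithm and, if necessary, aggregate over the tunings. The usual bounds for fixed share and its projected variant \cite{herbster,cesa2012} contain an extra logarithm of the horizon. The aggregation of gradient descent runs in \cite{ader} is optimal for Euclidean geometry, but does not give logarithmic dependence on the number of experts. The second way is to restart a static algorithm on dyadic blocks and merge the runs recursively \cite{recursive,reset}. This gives optimal switching regret, from which path length bounds follow by a randomized reduction \cite{wang}. These latter works assume bounded losses, and their bounds count rounds instead of adapting to the observed ranges. Both ways of adapting to the competitor require base algorithms together with additional algorithms that merge them.

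We use one rule and one regret inequality for both tasks. The rule is assembled from known parts. Regret matching is due to Hart and Mas-Colell \cite{hart}, following Blackwell \cite{blackwell}. Polynomial weights with an exponent logarithmic in the number of experts, and the estimate in Lemma \ref{lemma:norm}, are classical \cite{gentile,potential,book}. Discarding negative regrets after each round is the idea of regret matching$^+$, for which a tracking bound was proved in \cite{tammelin}. Discounted versions appear in \cite{brown,drm}, and summation by parts is the usual source of the path length \cite{zinkevich,ahn}. Combining geometrically spaced scales one after another is also a known idea \cite{kapralov,daniely,recursive,gk,reset}. To our knowledge, the new elements are the choice of discount, which confines the regret vector to a growing ball, and the observation that this rule can serve as its own mixer.

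\subsection{Contributions}
\begin{itemize}
\item We prove the guarantee of \cite[Theorem VII.2]{gk} in its full generality: arbitrary real losses, all horizons and competitors simultaneously, no prior information, and logarithmic complexity. We attain it with a new algorithm and do not re-analyze UTEW.
\item The proof has two short lemmas and a concluding computation. It relies only on Taylor's theorem and H\"older's inequality.
\item All updates are in closed form, and the constant decreases from $75.17$ to $16.4$.
\end{itemize}

\subsection{Outline}
The remaining parts are listed below by section number.
\begin{enumerate}
\item[\ref{section:problem}:] We fix the setting and the notation.
\item[\ref{section:shrinking}:] We define the update rule and bound its regret.
\item[\ref{section:universal}:] We chain copies of the rule and state the main theorem.
\item[\ref{section:conclusion}:] We summarize where the simplification comes from.
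\item[\ref{appendix:shrinking}-\ref{appendix:universal}:] The appendices contain the complete proofs.
\end{enumerate}

\section{Problem Description}\label{section:problem}
There are $M\geq 2$ experts. In round $t=1,2,\ldots$, we choose a probability distribution $p_t$ on $\{1,\ldots,M\}$ and then observe an arbitrary loss vector $l_t\in\mathbb{R}^M$. A competitor is any sequence of distributions $p_1^*,\ldots,p_T^*$, possibly chosen in hindsight, and our regret against it is
\begin{equation*}
R_T=\sum_{t=1}^T l_t^\top(p_t-p_t^*).
\end{equation*}
As in \cite{gk}, this covers convex losses through their subgradients, and non-convex losses, in expectation, by drawing an expert from $p_t$. Logarithms are natural, inequalities between vectors are element-wise, and $(\cdot)_+$ is the element-wise positive part.

\subsection{Some Definitions}
\begin{definition}[Path Length]
The path length of a sequence of distributions is the sum of the total variation distances between its successive terms. For the competitor, it is
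\begin{equation*}
P_T=\frac12\sum_{t=1}^{T-1}\|p_{t+1}^*-p_t^*\|_1\leq T-1.
\end{equation*}
\end{definition}

\begin{definition}[Loss Deviation]
The half-range of $l_t$ and the cumulative deviation are
\begin{equation*}
U_t=\min_{\mu\in\mathbb{R}}\max_{1\leq m\leq M}|l_{t,m}-\mu|,\qquad L_t=\sqrt{U_1^2+\cdots+U_t^2},\qquad L_0=0.
\end{equation*}
\end{definition}

The quantity $L_T$ is denoted $L_T^{(\infty,2)}$ in \cite{gk}. Any two distributions $p,p'$ satisfy
\begin{equation}\label{eq:range}
|l_t^\top(p-p')|\leq 2U_t.
\end{equation}
Throughout, $\|\cdot\|$ without a subscript is the $\ell^q$-norm on $\mathbb{R}^{M+1}$, and
\begin{equation*}
q=2\log(M+1)>2,\qquad c=\sqrt{8e\log M}.
\end{equation*}

\section{Regret Matching with Shrinking}\label{section:shrinking}
A run of our rule has a parameter $n\geq1$ and may start in any round. At the beginning of round $t$, it receives an arbitrary distribution $h_t$ on the $M$ experts. We call $h_t$ the guide, and the run treats it as an additional expert with index $0$.

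The state of the run is a non-negative vector $x_t$ indexed by $0,\ldots,M$, which is zero before its first round. In round $t$, the run forms the weights $w_t$ and the decision $p_t$ by
\begin{equation}\label{eq:decision}
w_{t,i}=\frac{x_{t-1,i}^{q-1}}{\sum_{j=0}^M x_{t-1,j}^{q-1}}\quad(0\leq i\leq M),\qquad
p_{t,m}=w_{t,m}+w_{t,0}h_{t,m}\quad(1\leq m\leq M),
\end{equation}
where $w_t$ is uniform if $x_{t-1}=0$. After observing $l_t$, it computes its instantaneous regrets
\begin{equation}\label{eq:regrets}
r_{t,0}=l_t^\top p_t-l_t^\top h_t,\qquad r_{t,m}=l_t^\top p_t-l_{t,m}\quad(1\leq m\leq M).
\end{equation}
It adds them to the state, takes the positive part, and shrinks the result into the ball of radius $cL_t/n$:
\begin{equation}\label{eq:update}
y_t=(x_{t-1}+r_t)_+,\qquad
x_t=\begin{cases}
y_t, & \text{if }\|y_t\|\leq cL_t/n;\\
(cL_t/n)\,y_t/\|y_t\|, & \text{otherwise.}
\end{cases}
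\end{equation}
Here, $L_t$ is always accumulated from round $1$, even if the run starts later.

The weights are chosen so that $r_t$ does not change the norm of the state to first order. The following standard estimate controls the remainder.

\begin{lemma}[Norm Growth]\label{lemma:norm}
If $x,r\in\mathbb{R}^{M+1}$ satisfy $x\geq0$ and $\sum_i x_i^{q-1}r_i=0$, then
\begin{equation*}
\|x+r\|^2\leq\|x\|^2+(q-1)\|r\|^2.
\end{equation*}
\end{lemma}

Consequently, shrinking discards at most $cnL_T$ of regret in total, while each unit of competitor movement costs at most the radius $cL_T/n$. This gives the only regret inequality that we need.

\begin{lemma}[Regret for Shrinking]\label{lemma:run}
Consider a run with parameter $n\geq1$ that starts no later than round $s\leq T$. For any distributions $u_s,\ldots,u_T$ on $\{0,\ldots,M\}$ with path length at most $P$,
\begin{equation*}
\sum_{t=s}^T u_t^\top r_t\leq c\left(n+\frac{P}{n}\right)L_T.
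\end{equation*}
\end{lemma}

If $P_T$ were known, a single run with $n=\sqrt{1+P_T}$ would suffice. In the next section, the guide removes the need for this knowledge.

\section{Universal Competition}\label{section:universal}
However much the guide $h_t$ moves, the run sees it as the fixed expert $0$. The regret against the guide is therefore at most $cnL_T$, by Lemma \ref{lemma:run} with $P=0$. We use runs $A_0,A_1,\ldots$ with parameters $1,2,4,\ldots$, let each run be guided by the next one, and play the decision of $A_0$. The costs of passing from $A_0$ to $A_K$ form a geometric series, whose sum is at most the term $c2^KL_T$ that $A_K$ incurs in any case. The run $A_k$ starts in round $4^k$. \figurename~\ref{algorithm:chain} gives the whole algorithm.

\begin{figure}[ht]
\begin{algorithmic}[1]
\STATE \textbf{Input:} the number of experts $M$.
\FOR{$t=1,2,\ldots$}
\STATE Let $J=\lfloor\log_4 t\rfloor$. If $t=4^J$, start the run $A_J$ with $n=2^J$ and zero state.
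\STATE Let $p_t^{(J+1)}$ be the uniform distribution on the $M$ experts.
\STATE For $k=J,\ldots,0$, compute the decision $p_t^{(k)}$ of $A_k$ by \eqref{eq:decision}, with the guide $p_t^{(k+1)}$.
\STATE Play $p_t=p_t^{(0)}$, observe $l_t$ and compute $L_t$.
\STATE Update each of $A_0,\ldots,A_J$ by \eqref{eq:regrets} and \eqref{eq:update}, using its own decision and guide.
\ENDFOR
\end{algorithmic}
\caption{Algorithm CRM (Chained Regret Matching)}
\label{algorithm:chain}
\end{figure}

\begin{theorem}[CRM Regret]\label{theorem:main}
For every sequence of losses in $\mathbb{R}^M$, every horizon $T$ and every competitor $p_1^*,\ldots,p_T^*$, the algorithm in \figurename~\ref{algorithm:chain} satisfies
\begin{equation*}
R_T\leq C\sqrt{\lfloor1+P_T\rfloor\log M}\;L_T,\qquad C=3\sqrt{8e}+\frac{2}{\sqrt{\log2}}<16.4.
\end{equation*}
\end{theorem}

\begin{remark}[Information and Complexity]
CRM is deterministic, and its only input is $M$. Replacing each $l_{t,m}$ by $al_{t,m}+b_t$, with $a>0$, multiplies all states by $a$ and changes no decision. Hence, CRM is scale-free and translation-free. Round $t$ involves $1+\lfloor\log_4t\rfloor$ runs, each of which stores $M+1$ numbers and performs $O(M)$ arithmetic operations and powers.
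\end{remark}

\begin{remark}[Min-Max Optimality]
Up to a constant factor, the theorem matches the lower bound of \cite[Corollary III.3]{gk}, which is $L_T\sqrt{\min\{\lfloor1+P_T\rfloor\lfloor\log_2M\rfloor,T\}/2}$. When the minimum equals $T$, one uses instead the bound $R_T\leq2\sqrt{T}L_T$, which holds for every algorithm by \eqref{eq:range}. The lower bound plays no role in our proof.
\end{remark}

\section{Conclusion}\label{section:conclusion}
We have derived the universal tracking guarantee of Gokcesu and Kozat from one inequality for one update rule. Lemma \ref{lemma:norm} holds for increments of any size, so unbounded losses need no special care. The cost of competitor movement is a radius, so the probabilities need no lower bound and the competitor need not be modified. The guide is a fixed expert, so no mixers are required. Finally, the rounds before a run starts are covered by the Cauchy--Schwarz inequality, so nothing is ever reset.

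\appendices

\section{Proofs of Section \ref{section:shrinking}}\label{appendix:shrinking}
\subsection{Proof of Lemma \ref{lemma:norm}}
\begin{proof}
The case $x=0$ is immediate. Otherwise, $z=x+\lambda r$ is non-zero for every real $\lambda$, since $\sum_ix_i^{q-1}z_i=\|x\|^q>0$. Thus, $g(\lambda)=\sum_i|z_i|^q$ and $f(\lambda)=g(\lambda)^{2/q}=\|z\|^2$ are twice continuously differentiable. The hypothesis gives $g'(0)=0$, so $f'(0)=0$. By the concavity of $v\mapsto v^{2/q}$, and then H\"older's inequality with exponents $q/(q-2)$ and $q/2$,
\begin{equation*}
f''\leq\frac2q\,g^{2/q-1}g''=2(q-1)\|z\|^{2-q}\sum_i|z_i|^{q-2}r_i^2\leq2(q-1)\|r\|^2.
\end{equation*}
Taylor's theorem yields $f(1)\leq f(0)+(q-1)\|r\|^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:run}}
\begin{proof}
By \eqref{eq:decision} and \eqref{eq:regrets}, $w_t^\top r_t=0$, so Lemma \ref{lemma:norm} applies to $x_{t-1}$ and $r_t$. By \eqref{eq:range}, $\|r_t\|^2\leq(M+1)^{2/q}\,4U_t^2=4eU_t^2$. Also, $q-1\leq2\log M$, because $(1+1/M)^2\leq9/4<e$. Hence, $(q-1)\|r_t\|^2\leq c^2U_t^2$.

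Put $\delta_t=L_t-L_{t-1}\geq0$, so that $U_t^2=2L_{t-1}\delta_t+\delta_t^2$. Taking the positive part does not increase the norm, and $\|x_{t-1}\|\leq cL_{t-1}/n$. Since $n\geq1$, we obtain
\begin{equation*}
\|y_t\|^2\leq\|x_{t-1}\|^2+c^2U_t^2
\leq c^2\left(\frac{L_{t-1}^2}{n^2}+2L_{t-1}\delta_t+\delta_t^2\right)
\leq c^2\left(\frac{L_{t-1}}{n}+n\delta_t\right)^2.
\end{equation*}
The part removed by shrinking therefore satisfies
\begin{equation*}
\|y_t-x_t\|=\left(\|y_t\|-cL_t/n\right)_+\leq c(n-1/n)\delta_t.
\end{equation*}
This also bounds each entry of $y_t-x_t$. As $r_t\leq y_t-x_{t-1}$, it follows that
\begin{equation}\label{eq:step}
u_t^\top r_t\leq u_t^\top(x_t-x_{t-1})+c(n-1/n)\delta_t.
\end{equation}

All entries of $x_{s-1},\ldots,x_T$ lie in $[0,cL_T/n]$, and the positive entries of $u_t-u_{t+1}$ add up to $\frac12\|u_t-u_{t+1}\|_1$. Summation by parts gives
\begin{equation*}
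\sum_{t=s}^Tu_t^\top(x_t-x_{t-1})
=u_T^\top x_T-u_s^\top x_{s-1}+\sum_{t=s}^{T-1}(u_t-u_{t+1})^\top x_t
\leq(1+P)\frac{cL_T}{n}.
\end{equation*}
Summing \eqref{eq:step} over $t$ and using $\sum_{t=s}^T\delta_t\leq L_T$ proves the lemma.
\end{proof}

\section{Proofs of Section \ref{section:universal}}\label{appendix:universal}
\subsection{Proof of Theorem \ref{theorem:main}}
\begin{proof}
Let $S=\lfloor1+P_T\rfloor$, so that $P_T<S\leq T$. Choose the integer $K\geq0$ for which $n=2^K$ satisfies $\sqrt S/2<n\leq\sqrt S$, and put $s=4^K\leq S$. By \eqref{eq:range} and the Cauchy--Schwarz inequality, the rounds $t<s$ contribute at most $2\sum_{t<s}U_t\leq2\sqrt S\,L_T$ to the regret.

From round $s$ on, the runs $A_0,\ldots,A_K$ are all active, and
\begin{equation*}
p_t-p_t^*=\sum_{k=0}^{K-1}\left(p_t^{(k)}-p_t^{(k+1)}\right)+\left(p_t^{(K)}-p_t^*\right).
\end{equation*}
Apply Lemma \ref{lemma:run} to each $A_k$ with $k<K$, taking $u_t=(1,0,\ldots,0)$, which selects its guide $p_t^{(k+1)}$ and has path length $0$. Apply it to $A_K$ with $u_t=(0,p_t^*)$, which has path length at most $P_T$. Adding the results,
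\begin{equation*}
\sum_{t=s}^Tl_t^\top(p_t-p_t^*)
\leq c\left(\sum_{k=0}^K2^k+\frac{P_T}{2^K}\right)L_T
\leq c\left(2n+\frac Sn\right)L_T
\leq3c\sqrt S\,L_T,
\end{equation*}
where the last step follows from $(2n-\sqrt S)(n-\sqrt S)\leq0$. Therefore, $R_T\leq(3c+2)\sqrt S\,L_T$. Since $M\geq2$, we have $3c+2\leq C\sqrt{\log M}$, which completes the proof.
\end{proof}

\end{document}
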